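\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\pr}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\var}{\mathsf{var}\,}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\negl}{O(L^{-\infty})}

\title{Resolution limit of quadratic variations and sharp statistical estimation in general mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear combination of arbitrarily many independent fractional Brownian motions, observed at $n$ equidistant points of a fixed interval. The Hurst parameters and their weights form a measure. After an explicit change of variable, the observations determine the frequencies of this measure below $\log n$ and say nothing about those above $\log n$. We deduce exact minimax constants for the smallest Hurst parameter and for the measure itself, and show that the largest number of components needed to reproduce the data is asymptotic to $(\log n)/(4\pi)$.

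\medskip\noindent
\textbf{MSC 2020:} 60G22, 62M09, 62C20, 62G05, 41A30
\end{abstract}

\section{Introduction}

The fractional Brownian motion (fBm) $B^H$ with Hurst parameter $H\in(0,1]$ is the centered Gaussian process that starts at zero and satisfies $\E(B^H_t-B^H_s)^2=\abs{t-s}^{2H}$. It is self-similar, so one exponent governs all time scales. To let the exponent change with the scale, one adds independent fBms:
\[
M_t=\sum_l a_lB^{H_l}_t,\qquad t\in[0,1].
\]
The law of this sum is described by the measure $\mu=\sum_l a_l^2\delta_{H_l}$. More generally, every finite measure $\mu$ on $(0,1]$ defines a centered Gaussian process with $M_0=0$ and
\begin{equation}\label{model}
\E_\mu(M_{s+t}-M_s)^2=v_\mu(t):=\int t^{2H}\,\mu(dH).
\end{equation}
We call \eqref{model} the general mixed model and $\mu$ its Hurst spectrum. For properties of such sums see \cite{cheridito,maleki,vanzanten}.

Dozzi, Mishura and Shevchenko \cite{dms} start from these linear combinations and then specialize to two terms, one of which is a Wiener process. They estimate its parameters from $M_{i/n}$, $i=0,\dots,n$, by combining quadratic variations at neighbouring scales so that an unwanted term cancels. Our aim is to solve their identification problem for the general model, with no bound on the number of components and no separation between them.

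Write $h=h(\mu)=\min\operatorname{supp}\mu$, and let $\|\mu\|$ be the total mass. We fix $0<h_1<h_2<3/4$ and $0<\kappa<K$, and consider the class
\[
\cM=\set{\mu:\ h(\mu)\in[h_1,h_2],\ \ \mu(\{h(\mu)\})\ge\kappa,\ \ \|\mu\|\le K}.
\]
Every finite combination with $h<3/4$, and so every one that contains a Wiener process, belongs to such a class. By \cite{cheridito,vanzanten}, adding a component with $H>h+1/4$ gives an equivalent law. The question is therefore what can be learned about $\mu$ on $[h,h+1/4)$.

The answer is simplest in the variable
\[
y=\sqrt{2(H-h)\bigl(1-2(H-h)\bigr)}\in[0,1/2).
\]
In this variable the experiment is asymptotically an ideal low-pass filter with cutoff frequency $\log n$. We obtain four results from this.
\begin{itemize}
\item The minimax risk for a linear functional $\int\psi(y)\,d\mu$ is $K-\kappa$ times the error of best uniform approximation of $\psi$ by entire functions of exponential type $(1+o(1))\log n$, up to a negligible term (Theorem~\ref{thm-linear}).
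\item For the Hurst parameter $h$ (Theorem~\ref{thm-hurst}),
\[
\inf_{\tilde h}\sup_{\mu\in\cM}\E_\mu|\tilde h-h|\sim\frac{\operatorname{arccosh}^2\sqrt{K/\kappa}}{\log^2n}.
\]
\item For the distribution function of $\mu$, with $L^1$ loss and weight $w$, the local minimax risk at every $\mu$ is
\[
\frac{1}{\log n}\left(\frac\pi2\int w(H)\,\ell(H-h)\,\mu(dH)+o(1)\right),\qquad
\ell(\delta):=\frac{\sqrt{2\delta(1-2\delta)}}{1-4\delta}.
\]
One explicit estimator attains it for all $\mu$ and $w$ (Theorem~\ref{thm-cdf}).
\item Every spectrum in $\cM$ is statistically indistinguishable from a combination of $(1+o(1))(\log n)/(4\pi)$ fBms. If the spectrum has a positive continuous density on $(h,h+1/4)$, no smaller constant works (Theorem~\ref{thm-number}).
\end{itemize}
Our estimators use only quadratic variations, while the lower bounds hold for all statistics. In particular, higher power variations, which were tried in \cite{dms}, cannot improve even the constants.

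Earlier statistical work on mixed models fixes the number of components. For a Wiener part and one fractional part, rate-optimal estimation under stochastic volatility is developed in \cite{cdl,cdm}, and local asymptotic normality is studied in \cite{caishang,caietal}. The closest paper is that of Mies and Podolskij \cite{mp}, who treat a known number of components with fixed distinct parameters. A known number of components and a fixed sampling step are considered in \cite{alharby}, where the information is shown to degenerate as the indices cluster. The semiparametric results on the H\"older index in \cite{istaslang,langroueff} assume that the leading term of the variogram dominates the remainder by a power of $t$. In \eqref{model} this means a gap in the spectrum. We know of no earlier minimax result for \eqref{model} without such restrictions.

Several ideas that we use come from other problems. The logarithmic resolution of noisy Laplace inversion goes back at least to \cite{mcwhirter}; see \cite{browngrabovsky} for related stability estimates. Lower bounds based on the duality between best approximation and moment matching appear in \cite{lns}, and with an exact constant in \cite{cailow}. Moment matching is known to reduce Gaussian location mixtures to $O(\log n)$ atoms \cite{ghosal,polywu}. The extremal functions below are classical \cite{akhiezer,ingham,vaaler}. The new step is the two-sided reduction of the discretely observed mixed model to these extremal problems, with the same cutoff on both sides.

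Section~\ref{sec-res} proves this reduction. Section~\ref{sec-stat} derives the statistical results and extends the upper bounds to random scale coefficients. Section~\ref{sec-num} evaluates the constants and gives a summary.

\section{Asymptotic resolution of quadratic variations}\label{sec-res}

Throughout, $L=\log n$, $n$ is large and $\imath=\sqrt{-1}$. Constants $C,c$ may depend on $h_1,h_2,\kappa,K$ and on auxiliary objects that have been fixed, but not on $n$. We write $\negl$ for a quantity that is $O(L^{-p})$ for every $p$. For a signed measure $\tau$, the symbols $\tau_\pm$ and $\|\tau\|$ denote its positive and negative parts and its total variation norm. The total variation distance between the laws of $(M_{i/n})_{i\le n}$ under $\mu$ and $\mu'$ is $d_n(\mu,\mu')\in[0,1]$. The class $\cM$ is weakly compact, and $h(\cdot)$ is continuous on it because of the atom at $h$.

For a reference point $g$, put
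\[
x_g(H)=\tfrac12-2(H-g),\qquad y_g(H)=\sqrt{\tfrac14-x_g(H)^2}.
\]
The function $y_g$ increases from $0$ to $1/2$ on $[g,g+1/4]$, where $dH=\ell(H-g)\,dy$. For $H<g$ it is imaginary. Such values will be substituted only into even entire functions, so the choice of root does not matter.

Let $\cB_\omega$ be the space of even entire functions $f$, real on $\R$, such that $\abs{f(y)}\le C_fe^{\omega\abs{\operatorname{Im}y}}$. These are the real even functions of exponential type at most $\omega$ that are bounded on $\R$. The identity $2(\operatorname{Im}\sqrt z)^2=\abs z-\operatorname{Re}z$ gives $|\operatorname{Im}\sqrt{y^2+a}|\le\abs{\operatorname{Im}y}+\sqrt{\abs a}$ for real $a$. Hence
\begin{equation}\label{shift}
f\in\cB_\omega,\ a\in\R\quad\Longrightarrow\quad f\bigl(\sqrt{y^2+a}\bigr)\in\cB_\omega .
\end{equation}
If $q\in\cB_\la$ and $q(y)=O(y^{-2})$ on $\R$, its Fourier transform vanishes outside $[-\la,\la]$ by the Paley--Wiener theorem. For $\omega>\la$, Poisson summation then gives
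\begin{equation}\label{poisson}
\frac{2\pi}\omega\sum_{k\text{ even}}q(\pi k/\omega)=\frac{2\pi}\omega\sum_{k\text{ odd}}q(\pi k/\omega)=\int_\R q(y)\,dy .
\end{equation}

We also need cutoff functions of small type. Let $\varphi$ be the square of the characteristic function of a fixed smooth even probability density supported in $[-1/2,1/2]$. It belongs to $\cB_1$, and on $\R$ it is a Schwartz function with $0\le\varphi\le1=\varphi(0)$. For $0<b<1/2$ put
\[
\varphi_n(y)=\varphi(\sqrt L\,y),\qquad \bar\varphi_n=\varphi_n\Big/\int_\R\varphi_n,\qquad Q_b=\ind{[-b,b]}*\bar\varphi_n .
\]
These functions belong to $\cB_{\sqrt L}$. On $\R$ we have $0\le Q_b\le1$ and, uniformly in $b$ and $y$,
\begin{equation}\label{window}
\begin{aligned}
1-Q_b(y)&=\negl,&&\abs y\le b-L^{-1/4},\\
(1+\abs y)^6Q_b(y)&=\negl,&&\abs y\ge b+L^{-1/4}.
\end{aligned}
\end{equation}

Consider the normalized quadratic variations at all lags,
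\[
V_{n,j}=\frac1{n-j+1}\sum_{i=0}^{n-j}\bigl(M_{(i+j)/n}-M_{i/n}\bigr)^2,\qquad 1\le j\le n/2,
\]
and the inequalities
\begin{equation}\label{fit}
\abs{V_{n,j}-v_\mu(j/n)}\le L^2(j/n)^{2g+1/2},\qquad 1\le j\le n/2 .
\end{equation}
Let $\Omega_n(\mu)$ be the event that \eqref{fit} holds with $g=h(\mu)$. On this event it holds for all smaller $g$ as well.

\begin{proposition}\label{prop-conc}
Uniformly in $\mu\in\cM$, we have $\var V_{n,j}\le C(j/n)^{4h+1}$ and $\pr_\mu(\Omega_n(\mu))\ge1-Cn^{-2}$. In particular, almost surely $\Omega_n(\mu)$ occurs for all large $n$.
\end{proposition}

\begin{proof}
Put $t=j/n$ and $u=\abs{i-i'}/j$. The increments with indices $i$ and $i'$ have covariance $\int t^{2H}\rho_H(u)\,\mu(dH)$, where
\[
\rho_H(u)=\tfrac12\bigl(\abs{u+1}^{2H}+\abs{u-1}^{2H}\bigr)-u^{2H},\qquad \abs{\rho_H(u)}\le9(1+u)^{2H-2}.
\]
The bound follows from $\abs{\rho_H}\le1$ for $u\le2$ and from Taylor's formula for $u\ge2$. Since $t(1+u)\le1$, the covariance is at most $9Kt^{2h}(1+u)^{2h-2}$ in modulus. As $4h_2-4<-1$,
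\[
\var V_{n,j}\le\frac{Ct^{4h}}n\sum_{k\in\Z}(1+\abs k/j)^{4h-4}\le Ct^{4h+1}.
\]
The variable $\xi=V_{n,j}-v_\mu(t)$ lies in the second Wiener chaos, so $\pr(\abs\xi>\la\|\xi\|_2)\le e^{-c\la}$ for $\la\ge2$ by \cite[Theorem~6.7]{janson}. A union bound over $j$ and the Borel--Cantelli lemma finish the proof.
\end{proof}

We now define the basic statistic. Let $k=\lceil2L\rceil$. For $t\in[2k/n,1/3]$, let $\hat v_n(t)$ be the value at $nt$ of the polynomial that interpolates $j\mapsto V_{n,j}$ at the $2k$ integers $\lfloor nt\rfloor-k+1,\dots,\lfloor nt\rfloor+k$. For $t\in(1/3,1]$ put $\hat v_n(t)=0$. Set $\Lambda=L-\sqrt L$, so that $e^{-\Lambda}\ge2k/n$. For $f\in\cB_\Lambda$ with
\[
[f]:=\int_\R\Bigl|f\Bigl(\sqrt{\tfrac14+u^2}\Bigr)\Bigr|\,du<\infty,
\]
define
\[
\gamma_f(s)=\frac1{2\pi}\int_\R f\Bigl(\sqrt{\tfrac14+u^2}\Bigr)e^{-\imath us}\,du,\qquad
T_n^g(f)=\int_0^\Lambda\gamma_f(s)\,e^{(2g+1/2)s}\,\hat v_n(e^{-s})\,ds .
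\]
Thus $T_n^g(f)$ is a linear combination of the $V_{n,j}$. The next theorem shows that it recovers the frequencies below $\Lambda$. The statement is deterministic, so $f$ and $g$ may depend on the data.

\begin{theorem}\label{thm-visible}
Let $0\le g\le3/4$, let $\mu$ be any finite measure on $(0,1]$, and let $V_{n,j}$ be any numbers satisfying \eqref{fit}. Then, for every $f\in\cB_{L-\sqrt L}$ with $[f]<\infty$,
\[
\Bigl|T_n^g(f)-\int_{H\le g+1/4}f(y_g(H))\,\mu(dH)\Bigr|\le C(1+\|\mu\|)\,L^5\,[f].
\]
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{interp}
\abs{\hat v_n(t)-v_\mu(t)}\le C(1+\|\mu\|)L^4t^{2g+1/2},\qquad 2k/n\le t\le1 .
\end{equation}
This is clear for $t>1/3$. For $t\le1/3$ the nodes lie in $[nt/2,3nt/2]\subset[k,n/2]$. The product of their distances to $nt$ is at most $(k!)^2$, also when one factor is omitted. The denominator of each Lagrange weight is at least $k!(k-1)!$ in modulus, so each weight is at most $k$ in modulus. Hence the errors in \eqref{fit} contribute at most $Ck^2L^2t^{2g+1/2}$.

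The remainder in interpolating $u\mapsto(u/n)^{2H}$ is bounded, for some $\xi\in[k,n]$, by
\[
\abs{\binom{2H}{2k}}(\xi/n)^{2H}\xi^{-2k}(k!)^2\le(k!/k^k)^2\le Cke^{-2k}\le Cn^{-2}\le Ct^{2g+1/2}.
\]
Integration with respect to $\mu$ gives \eqref{interp}.

By \eqref{shift} and the Paley--Wiener theorem, $f(\sqrt{1/4+u^2})=\int_{-\Lambda}^\Lambda\gamma_f(s)e^{\imath us}ds$ for all complex $u$. Moreover $\abs{\gamma_f}\le[f]$. Take $u=-\imath x$ with $x$ real. Since $e^{sx}\le1$ when $s$ and $x$ have opposite signs,
\[
\Bigl|f\Bigl(\sqrt{\tfrac14-x^2}\Bigr)\ind{x\ge0}-\int_0^\Lambda\gamma_f(s)e^{sx}\,ds\Bigr|\le\Lambda[f].
\]
Put $x=x_g(H)$ and integrate with respect to $\mu$. It remains to note that $\int e^{sx_g}d\mu=e^{(2g+1/2)s}v_\mu(e^{-s})$ and to use \eqref{interp}.
\end{proof}

We turn to the converse. Let $\Sigma,\Sigma'$ be the covariance matrices of $(M_{i/n})_{1\le i\le n}$ under $\mu,\mu'$, and let $D_n(\mu,\mu')$ be the Hilbert--Schmidt norm of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$. If $\la_i$ are the eigenvalues of $\Sigma^{-1}\Sigma'$, then $D_n^2=\sum_i(\la_i-1)^2$. The Hellinger affinity of the two laws equals $\prod_i\bigl(1+(\la_i-1)^2/(4\la_i)\bigr)^{-1/4}$ and lies between $1-d_n$ and $(1-d_n^2)^{1/2}$. Consequently,
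\begin{equation}\label{hellinger}
d_n\le2D_n,\qquad\text{and}\qquad d_n\le1-\eps\ \Longrightarrow\ D_n\le C_\eps .
\end{equation}
For a signed measure $\sigma$ on $(0,1]$, put
\[
\abs\sigma_{n,h}=\max_{0\le r\le4}\ \max_{-1\le s\le L+2}\ \Bigl|\int x_h(H)^re^{sx_h(H)}\,\sigma(dH)\Bigr|,
\]
where $r$ runs over integers.

\begin{proposition}\label{prop-tv}
If $h\in[h_1,h_2]$ and $\mu(\{h\})\ge\kappa$, then $d_n(\mu,\mu')\le CL\abs{\mu'-\mu}_{n,h}$.
\end{proposition}

\begin{proof}
Let $\eps=\abs{\mu'-\mu}_{n,h}$ and $G(s)=\int e^{sx_h}d(\mu'-\mu)$. Then
\[
U(t):=v_{\mu'}(\abs t)-v_\mu(\abs t)=\abs t^{2h+1/2}G(-\log\abs t),\qquad U(0)=0 .
\]
Take a smooth $\chi$ supported in $[1/2,2]$ with $\sum_{k\in\Z}\chi(2^kt)=1$ for $t>0$. Put $U_k(t)=U(t)\chi(2^k\abs t)$ for $0\le k\le\lceil\log_2n\rceil$. The sum of these functions agrees with $U$ at all points $j/n$, $\abs j\le n$.

With $a=2^{-k}$, the function $U_k$ is supported in $[-2a,2a]$ and satisfies $|U_k^{(r)}|\le C\eps a^{2h+1/2-r}$ for $r\le4$. Its Fourier coefficients on $[-\pi,\pi]$ therefore satisfy $\abs{u_{k,m}}\le C\eps a^{2h+3/2}(1+a\abs m)^{-4}$. Since $4h+2<5$,
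\[
\sum_m\abs{u_{k,m}}^2(1+\abs m)^{4h+2}\le C\eps^2a\sum_m(1+a\abs m)^{-3}\le C\eps^2 .
\]
Thus $u_m=\sum_ku_{k,m}$ satisfies $\sum_m\abs{u_m}^2(1+\abs m)^{4h+2}\le CL^2\eps^2$.

Consider the space of $z\in\mathbb C^{n+1}$ with $\sum_jz_j=0$, normed by $\|z\|_\mu^2=\E_\mu|\sum_jz_jM_{j/n}|^2$. Put $\hat z(\la)=\sum_jz_je^{\imath\la j/n}$. The atom at $h$ and the spectral representation of $B^h$ give
\[
\|z\|_\mu^2\ge c\int_\R\abs{\hat z(\la)}^2(1+\abs\la)^{-2h-1}d\la .
\]
Fix a Schwartz function $\phi$ whose Fourier transform equals $1$ on $[-1,1]$. Then $\hat z=\hat z*\phi$, so $\abs{\hat z}^2\le C\abs{\hat z}^2*\abs\phi$. Also $\sum_m(1+\abs m)^{-2h-1}\abs{\phi(m-\la)}\le C(1+\abs\la)^{-2h-1}$. It follows that the map
\[
Jz=\bigl((1+\abs m)^{-h-1/2}\hat z(m)\bigr)_{m\in\Z}
\]
into $l^2(\Z)$ has norm at most $C$. Finally,
\[
\|z\|_{\mu'}^2-\|z\|_\mu^2=-\frac12\sum_{j,j'}z_j\bar z_{j'}\,U\Bigl(\frac{j-j'}n\Bigr)=-\frac12\sum_mu_m\abs{\hat z(m)}^2 .
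\]
The operator of this form is $-\frac12J^*\operatorname{diag}\bigl(u_m(1+\abs m)^{2h+1}\bigr)J$. Its Hilbert--Schmidt norm is $D_n(\mu,\mu')$, which is therefore at most $CL\eps$. Now apply \eqref{hellinger}.
\end{proof}

For a signed measure $\tau$ on $[0,\infty)$, let $\tau^h$ be the measure on $[h,h+1/4]$ whose image under $y_h$ is the restriction of $\tau$ to $[0,1/2]$. The next theorem shows that no statistic sees the frequencies above $L+2$.

\begin{theorem}\label{thm-invisible}
Fix $b\in(0,1/2)$. Let $\tau=\tau_n$ be signed measures on $[0,\infty)$ with $\|\tau\|\le C$ such that
\begin{enumerate}
\item[\rm(i)] $\int f\,d\tau=0$ for all $f\in\cB_{L+2}$;
\item[\rm(ii)] $\int_{(b,\infty)}(1+y)^4\abs\tau(dy)=\negl$.
\end{enumerate}
Then $|\tau^h|_{n,h}=\negl$ for $h\in[h_1,h_2]$. In particular, if $\mu(\{h\})\ge\kappa$ and $\mu'-\mu=\tau^h$, then $d_n(\mu,\mu')=\negl$.
\end{theorem}

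\begin{proof}
Write $x=\sqrt{1/4-y^2}$. By \eqref{shift}, the function $\cosh sx=\cos(s\sqrt{y^2-1/4})$ of $y$ belongs to $\cB_{\abs s}$. So its integral against $\tau$ vanishes for $\abs s\le L+2$. By (ii) we may differentiate four times in $s$:
\[
\int\bigl(x^re^{sx}+(-x)^re^{-sx}\bigr)\,\tau(dy)=0,\qquad 0\le r\le4,\quad -1\le s\le L+2 .
\]
For $y>1/2$ the number $x$ is imaginary, and the integrand is at most $2(1+y)^4$ in modulus. For $b<y\le1/2$ its second term is bounded. Choose a smooth even $\chi$ with compact support in $(-1/2,1/2)$ and $\chi=1$ on $[-b,b]$. Then (ii) gives
\[
\int_{[0,1/2]}x^re^{sx}\,\tau(dy)=-\int f_s\,d\tau+\negl,\qquad f_s(y)=\chi(y)(-x)^re^{-sx}.
\]
On the support of $\chi$, the function $x$ is smooth and bounded away from zero. Hence each derivative of $f_s$ is bounded uniformly in $s\ge-1$. Therefore $f_s(y)=\int_0^\infty a_s(\la)\cos(\la y)\,d\la$, where $\abs{a_s(\la)}\le C_p(1+\la)^{-p}$ for all $p$. By (i), only $\la>L+2$ contributes to $\int f_s\,d\tau$, so this integral is $\negl$. The last assertion follows from Proposition~\ref{prop-tv}.
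\end{proof}

\section{Statistical estimation in the general mixed model}\label{sec-stat}

The minimax lower bounds below use the two-point inequality. If $\vartheta(\mu)$ takes values in a space with a seminorm, then every estimator $\tilde\vartheta$ satisfies
\begin{equation}\label{twopoint}
\max_{\nu\in\{\mu,\mu'\}}\E_\nu\|\tilde\vartheta-\vartheta(\nu)\|\ge\tfrac12\|\vartheta(\mu)-\vartheta(\mu')\|\,\bigl(1-d_n(\mu,\mu')\bigr).
\end{equation}

\subsection{Estimation of linear functionals}

In this subsection $h$ is known. Let $\cM_h=\set{\mu\in\cM:h(\mu)=h}$. Its elements are the measures $\kappa\delta_h+\nu$, where $\nu$ is a measure on $[h,1]$ of mass at most $K-\kappa$. For an even continuous function $\psi$ on $\R$, put
\[
\psi[\mu]=\int_{[h,h+1/4]}\psi(y_h(H))\,\mu(dH),\qquad
R_n(\psi)=\inf_{\tilde\psi}\sup_{\mu\in\cM_h}\E_\mu\bigl|\tilde\psi-\psi[\mu]\bigr| .
\]
Denote the error of best approximation by $A_\omega(\psi)=\inf_{f\in\cB_\omega}\sup_\R\abs{\psi-f}$.

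\begin{theorem}\label{thm-linear}
Fix $b_0\in(0,1/2)$. Uniformly over all even continuous $\psi$ that are supported in $[-b_0,b_0]$ and satisfy $\abs\psi\le1$,
\[
(K-\kappa)A_{L+2\sqrt L}(\psi)-\negl\ \le\ R_n(\psi)\ \le\ (K-\kappa)A_{L-2\sqrt L}(\psi)+\negl .
\]
\end{theorem}

\begin{proof}
Fix $b_0<b_1<b<1/2$ and put $Q=Q_{b_1}$.

For the upper bound, choose $f\in\cB_{L-2\sqrt L}$ with $\sup_\R\abs{f-\psi}\le A_{L-2\sqrt L}(\psi)+1/n$. Then $\abs f\le3$ on $\R$ and $fQ\in\cB_{L-\sqrt L}$. By \eqref{window}, $[fQ]=\negl$ and
\[
\abs{fQ-\psi}\le\abs{f-\psi}Q+\abs\psi(1-Q)\le A_{L-2\sqrt L}(\psi)+\negl .
\]
Take as estimator $T_n^h(fQ)+\kappa(\psi-fQ)(0)$, truncated to $[-K,K]$. On $\Omega_n(\mu)$, Theorem~\ref{thm-visible} bounds its error by $\|\mu-\kappa\delta_h\|\sup_\R\abs{fQ-\psi}+\negl$. The complement of $\Omega_n(\mu)$ contributes $O(n^{-2})$.

For the lower bound, apply the Hahn--Banach theorem in $C_0[0,\infty)$. It gives a signed measure $\sigma$ with $\|\sigma\|\le1$ and $\int\psi\,d\sigma\ge A_{L+2\sqrt L}(\psi)$ that annihilates every element of $\cB_{L+2\sqrt L}$ vanishing at infinity. The measure $\tau=2(K-\kappa)Q\sigma$ satisfies the assumptions of Theorem~\ref{thm-invisible}. It annihilates constants, so $\|\tau_\pm\|\le K-\kappa$. Hence $\mu^\pm=\kappa\delta_h+\tau_\pm^h$ belong to $\cM_h$, and $d_n(\mu^-,\mu^+)=\negl$. Moreover,
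\[
\psi[\mu^+]-\psi[\mu^-]=2(K-\kappa)\int\psi Q\,d\sigma\ge2(K-\kappa)A_{L+2\sqrt L}(\psi)-\negl .
\]
The claim follows from \eqref{twopoint}.
\end{proof}

\begin{remark}
The theorem allows $\psi$ to depend on $n$, and this exhibits the cutoff. Let $\psi(y)=\chi(y)\cos\la y$, where $\chi$ is smooth, even, supported in $[-b_0,b_0]$, and $0\le\chi\le1=\chi(0)$.

If $0\le\la\le(1-\eps)L$, truncating the Fourier integral of $\chi$ at $\sqrt L$ gives $R_n(\psi)=\negl$.

If $\la\ge(1+\eps)L$, consider the measure $\frac\pi\la\sum_k(-1)^k\bar\varphi_n(\pi k/\la)\delta_{\pi k/\la}$. By \eqref{poisson} it has norm one and annihilates $\cB_{L+2\sqrt L}$, while its integral of $\psi$ tends to one. Hence $R_n(\psi)\to K-\kappa$. This is the risk of the constant estimator $\kappa$, which ignores the data.
\end{remark}

\subsection{Estimation of the Hurst parameter}

From now on $h$ is unknown. Let $\mathcal C_n$ be the set of all $\mu\in\cM$ for which the observed variations satisfy \eqref{fit} with $g=h(\mu)$. Put
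\[
\hat h_n=\frac12\Bigl(\min_{\mu\in\mathcal C_n}h(\mu)+\max_{\mu\in\mathcal C_n}h(\mu)\Bigr),
\]
and $\hat h_n=h_1$ if $\mathcal C_n$ is empty. By compactness of $\cM$, both extrema are semicontinuous functions of the data on the closed set where $\mathcal C_n\neq\emptyset$. So $\hat h_n$ is measurable.

\begin{theorem}\label{thm-hurst}
Let $\alpha=\operatorname{arccosh}\sqrt{K/\kappa}$. Then
\[
\lim_{n\to\infty}L^2\,\inf_{\tilde h}\sup_{\mu\in\cM}\E_\mu|\tilde h-h(\mu)|=\alpha^2 ,
\]
and $\hat h_n$ attains this limit. It is also strongly consistent: $\limsup_nL^2|\hat h_n-h|\le\alpha^2$ almost surely, for every $\mu\in\cM$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\mu,\mu'\in\mathcal C_n$, with $h(\mu)=h$ and $h(\mu')=h+\Delta\ge h$. Taking $j=1$ in \eqref{fit} gives
\[
(\kappa-o(1))n^{-2h}\le V_{n,1}\le(K+o(1))n^{-2h-2\Delta},
\]
so $\Delta\le C/L$. Put $\omega=L-2\sqrt L$, $a=y_h(h+\Delta)$ and
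\[
f(y)=\cos^2\Bigl(\frac\omega2\sqrt{y^2-a^2}\Bigr)\varphi_n(y).
\]
By \eqref{shift}, $f\in\cB_{L-\sqrt L}$. On $\R$ it is nonnegative, $f(0)=\cosh^2(\omega a/2)$, and $f(y)\le\varphi_n(y)\le1$ for $y\ge a$. In particular $[f]=\negl$.

Both $\mu$ and $\mu'$ satisfy \eqref{fit} with $g=h$. By Theorem~\ref{thm-visible}, the integrals of $f(y_h)$ over $[h,h+1/4]$ against $\mu$ and $\mu'$ differ by $\negl$. The first is at least $\kappa f(0)$, and the second is at most $K$. Thus
\[
\kappa\cosh^2(\omega a/2)\le K+\negl .
\]
Since $a^2=2\Delta(1-2\Delta)$, we get $\Delta\le(2\alpha^2+o(1))L^{-2}$, uniformly in the data. On $\Omega_n(\mu)$ the true spectrum $\mu$ belongs to $\mathcal C_n$, so $|\hat h_n-h(\mu)|\le(\alpha^2+o(1))L^{-2}$. Both upper bounds now follow from Proposition~\ref{prop-conc}.

\emph{Lower bound.} Fix $\beta\in(0,2\alpha)$. Put $h=h_1$, $\omega=L+2\sqrt L$ and
\[
y_k=\frac{\sqrt{\beta^2+\pi^2k^2}}\omega,\qquad c_k=\frac{\beta\sinh\beta}{\beta^2+\pi^2k^2},\qquad k\in\Z .
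\]
For $f\in\cB_\omega$, the meromorphic function
\[
z\mapsto\frac{f\bigl(\sqrt{z^2+\beta^2}/\omega\bigr)}{(z^2+\beta^2)\sin z}
\]
is $O(\abs z^{-2})$ on the circles $\abs z=\pi(N+1/2)$, by \eqref{shift}. Its residues therefore sum to zero, which means
\begin{equation}\label{residues}
f(0)=\sum_{k\in\Z}(-1)^kc_kf(y_k).
\end{equation}
The partial fraction expansion of $\coth$ gives $\sum_{k\text{ even}}c_k=\cosh^2(\beta/2)$. Taking $f=1$ in \eqref{residues} shows that $1+\sum_{k\text{ odd}}c_k$ has the same value. Define
\[
\tau=\kappa\sum_{k\in\Z}(-1)^kc_k\,\varphi_n(y_k)\,\delta_{y_k}-\kappa\delta_0 .
\]
Condition (i) of Theorem~\ref{thm-invisible} is \eqref{residues} applied to $f\varphi_n$. Condition (ii), with $b=1/4$, follows from the decay of $\varphi$.

Let $\mu=\tau_-^h$ and $\mu'=\tau_+^h$. Both have mass at most $\kappa\cosh^2(\beta/2)<K$. The measure $\mu$ has an atom of mass $\kappa$ at $h$. The smallest atom of $\mu'$ is at $h+\Delta$, where $y_h(h+\Delta)=\beta/\omega$, so that $\Delta\sim\beta^2/(2L^2)$. Its mass is $\kappa c_0\varphi_n(\beta/\omega)$, which tends to $\kappa\beta^{-1}\sinh\beta>\kappa$. Hence $\mu,\mu'\in\cM$ for large $n$, and $d_n(\mu,\mu')\to0$. By \eqref{twopoint}, the minimax risk is at least $(\beta^2/4-o(1))L^{-2}$. Let $\beta\uparrow2\alpha$.
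\end{proof}

\begin{remark}
The two hypotheses in the proof are finite linear combinations with $O(\log n)$ terms. So the constant does not change if continuous spectra are excluded.

The usual log-ratio estimator, which is the one recommended in \cite{dms} for the roughest component, misses the optimal rate on $\cM$. Indeed, for $\mu=\kappa\delta_h+(K-\kappa)\delta_{h+1/L}$ its bias $\frac12\log_2\bigl(v_\mu(2/n)/v_\mu(1/n)\bigr)-h$ is of order $1/L$.
\end{remark}

\subsection{Estimation of the whole spectrum}

Let $F_\mu(H)=\mu((0,H])$. We use the best $L^1$ approximation to the sign function: there is a real odd entire function $S$ of exponential type $1$, bounded on $\R$, with
\begin{equation}\label{sign}
\int_\R\abs{S(u)-\operatorname{sgn}u}\,du=\pi ;
\end{equation}
see \cite[Theorem~4]{vaaler}. Put $\omega=L-2\sqrt L$, let $Q=Q_b$ with $b=1/2-L^{-1/4}$, and define
\[
f_u(y)=\tfrac12\bigl(S(\omega(u-y))+S(\omega(u+y))\bigr),\qquad
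\hat g=-\frac{\log V_{n,1}}{2L}-\frac1{\sqrt L}.
\]
Apart from the shift, $\hat g$ is the first estimator of \cite{dms}. For $H\in[\hat g,\hat g+1/4]$, let
\[
\hat F_n(H)=T_n^{\hat g}(f_uQ),\qquad u=y_{\hat g}(H),
\]
truncated to $[0,L]$. For other $H$ put $\hat F_n(H)=0$. This estimator does not depend on $h_1,h_2,\kappa$ or $K$.

\begin{theorem}\label{thm-cdf}
Let $\mu\in\cM$ and $h=h(\mu)$. Let $w\ge0$ be continuous on $[0,1]$ and vanish on $[H_*,1]$ for some $H_*\in(h,h+1/4)$. Put
\[
\Gamma=\frac\pi2\int_{[h,H_*]}w(H)\,\ell(H-h)\,\mu(dH).
\]
For every sequence $\mu_n\in\cM$ converging weakly to $\mu$,
\[
\limsup_{n\to\infty}L\,\E_{\mu_n}\int_0^1w\,|\hat F_n-F_{\mu_n}|\,dH\le\Gamma .
\]
For $\mu_n=\mu$ the same bound holds almost surely, without the expectation.

Conversely, for any estimators $\tilde F_n$ there are $\mu_n\in\cM_h$ converging weakly to $\mu$ such that
\[
\liminf_{n\to\infty}L\,\E_{\mu_n}\int_0^1w\,|\tilde F_n-F_{\mu_n}|\,dH\ge\Gamma .
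\]
\end{theorem}

\begin{proof}
For $g$ near $h$, define an even function $w_g$ on $\R$ by $w_g(y_g(H))=w(H)\ell(H-g)$ for $H\in[g,g+1/4)$, and $w_g=0$ outside $(-1/2,1/2)$. These functions are uniformly bounded and equicontinuous. They vanish at zero, and $w\,dH=w_g\,dy$.

\emph{Upper bound.} The complement of $\Omega_n(\mu_n)$ contributes $O(Ln^{-2})$ to the risk, so we work on $\Omega_n(\mu_n)$. There $g=\hat g$ satisfies $h(\mu_n)-2L^{-1/2}\le g\le h(\mu_n)$ for large $n$, and $h(\mu_n)\to h$. In particular, the error vanishes for $H<g$.

Let $m$ be the image under $y_g$ of the restriction of $\mu_n$ to $[g,g+1/4]$. We have $f_uQ\in\cB_{L-\sqrt L}$ and $[f_uQ]=\negl$ uniformly in $u$. For $H\in[g,H_*]$ and $u=y_g(H)$, Theorem~\ref{thm-visible} and \eqref{window} give
\[
|\hat F_n(H)-F_{\mu_n}(H)|\le\int\abs{f_u(y)-\ind{y\le u}}\,m(dy)+\negl .
\]
Put $R=\abs{S-\operatorname{sgn}}$, which is even. For $u>0$ and $u\ne y$, the integrand is at most $\frac12R(\omega(u-y))+\frac12R(\omega(u+y))$. By Fubini's theorem, \eqref{sign} and equicontinuity,
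\begin{align*}
\int_0^1w\,|\hat F_n-F_{\mu_n}|\,dH
&\le\frac12\int m(dy)\int_\R w_g(u)R(\omega(u-y))\,du+\negl\\
&=\frac\pi{2\omega}\Bigl(\int w_g\,dm+o(1)\Bigr).
\end{align*}
As $g\to h$, the functions $w(H)\ell((H-g)_+)$, taken to be zero for $H\ge H_*$, converge uniformly to their continuous counterpart with $g=h$. Hence $\frac\pi2\int w_g\,dm\to\Gamma$. All error terms are uniform on $\Omega_n(\mu_n)$, so both upper bounds follow.

\emph{Lower bound.} Let $\nu$ be the restriction of $\mu-\kappa\delta_h$ to $[h,H_*]$, and let $m$ now be its image under $y_h$. Put $\la=L+2\sqrt L$, $y_k=\pi k/\la$, and
\[
q(y)=\frac12\int\bigl(\bar\varphi_n(y-u)+\bar\varphi_n(y+u)\bigr)\,m(du),\qquad
\tau=\frac{2\pi}\la\sum_{k\in\Z}(-1)^kq(y_k)\,\delta_{\abs{y_k}} .
\]
Then $q\ge0$ and $q\in\cB_{\sqrt L}$. By \eqref{poisson},
\[
\int f\,d\tau_+=\int f\,d\tau_-=\int_\R fq\,dy,\qquad f\in\cB_{L+2}.
\]
This gives condition (i) of Theorem~\ref{thm-invisible} and $\|\tau_\pm\|=\|\nu\|$. Taking for $f$ a cosine of fixed frequency, we also see that $\tau_\pm\to m$ weakly. Condition (ii) holds for any $b\in(y_h(H_*),1/2)$. Thus $\mu_n^\pm=\mu-\nu+\tau_\pm^h$ belong to $\cM_h$, converge weakly to $\mu$, and satisfy $d_n(\mu_n^-,\mu_n^+)\to0$.

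In the variable $y\in[0,1/2)$, the difference $F_{\mu_n^+}-F_{\mu_n^-}$ is a step function with a jump of size $\abs\tau(\{y_k\})$ at $y_k$. Consider the interval of length $\pi/\la$ centered at $y_k$. Whenever it lies in $(0,1/2)$, the integral of the modulus of the step function over it is at least $\frac\pi{2\la}\abs\tau(\{y_k\})$. Since $w_h$ is continuous and vanishes at $0$ and near $1/2$, summation over $k$ gives
\[
\int_0^1w\,|F_{\mu_n^+}-F_{\mu_n^-}|\,dH\ge\frac\pi{2\la}\Bigl(\int w_h\,d\abs\tau-o(1)\Bigr)=\frac{2\Gamma-o(1)}L .
\]
Apply \eqref{twopoint}, and let $\mu_n$ be whichever of $\mu_n^\pm$ has the larger risk.
\end{proof}

\subsection{The number of components}

Define the distance from the model $\mu$ to all linear combinations of at most $N$ independent fBms by
\[
e_n(\mu,N)=\inf\set{d_n(\mu,\mu'):\ \mu'\text{ is supported on at most }N\text{ points}}.
\]
The competing measures $\mu'$ need not belong to $\cM$.

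\begin{theorem}\label{thm-number}
If $\theta>1/(4\pi)$, then $\sup_{\mu\in\cM}e_n(\mu,\theta\log n)\to0$.

If $0<\theta<1/(4\pi)$ and $\mu\in\cM$ has a positive continuous density on $(h,h+1/4)$, then $e_n(\mu,\theta\log n)\to1$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} We use Gauss quadrature: for a finite positive measure on a compact interval, there is a positive measure on the same interval with at most $N$ atoms and the same moments of orders $0,\dots,2N-1$. Fix $\eta\in(0,1/4)$ with $1/(4\pi)+2\sqrt\eta<\theta$. Split $\mu=\mu_1+\mu_2$, where $\mu_1$ is the restriction to $\set{x_h\ge\eta}$.

Let $\mu_2'$ be the quadrature of $\mu_2$ with $N_2=\lceil2\sqrt\eta\,L\rceil$ nodes. On the supports of both measures, $x_h\in[\eta-2,\eta]$. Consider the ellipse with foci $\eta-2$ and $\eta$ whose semiaxes sum to $e^{\sqrt\eta}$. Inside it $\operatorname{Re}x\le2\eta$ and $\abs x\le3$, so $\abs{x^re^{sx}}\le Cn^{2\eta}$ for $r\le4$ and $-1\le s\le L+2$. By Bernstein's bound \cite[Theorem~8.2]{trefethen}, these functions are within $Cn^{2\eta}e^{-2N_2\sqrt\eta}$ of polynomials of degree $2N_2-1$ on $[\eta-2,\eta]$. Hence
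\begin{equation}\label{smoothpart}
\abs{\mu_2'-\mu_2}_{n,h}\le Cn^{-2\eta}.
\end{equation}

Let $m$ be the image of $\mu_1$ under $y_h$. It is supported in $[0,b]$, where $b=\sqrt{1/4-\eta^2}$. Fix $b_1\in(b,1/2)$ and put $Q=Q_{b_1}$, so that $Q\ge1/2$ on $[0,b]$. Apply Gauss quadrature to $m/Q$ in the variable $\cos2\pi y$, with
\[
N_1=\bigl\lceil(L+2\sqrt L)/(4\pi)\bigr\rceil
\]
nodes, and write the result as $m'/Q$. Then $\sigma=(m'-m)/Q$ is supported in $[0,b]$, has norm at most $4K$, and annihilates $\cos2\pi ky$ for $0\le k<2N_1$. Define a signed measure $\tau$ on $[0,\infty)$ by
\[
\int f\,d\tau=\int\sum_{j\in\Z}(fQ)(\abs{y+j})\,\sigma(dy).
\]
For $f\in\cB_{L+2}$, Poisson summation shows that the inner sum is a combination of the functions $\cos2\pi ky$ with $2\pi k\le L+2+\sqrt L<4\pi N_1$. So condition (i) of Theorem~\ref{thm-invisible} holds. For $j\ne0$ we have $\abs{y+j}\ge1-b>1/2$. Therefore $\tau=m'-m$ on $[0,1/2]$, and (ii) follows from \eqref{window}.

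By Theorem~\ref{thm-invisible}, \eqref{smoothpart} and Proposition~\ref{prop-tv}, the measure $\mu'=(m')^h+\mu_2'$ satisfies $d_n(\mu,\mu')=\negl$, uniformly in $\mu\in\cM$. It has at most $N_1+N_2\le\theta L$ atoms.

\emph{Necessity.} Suppose that $d_n(\mu,\mu_n')\le1-\eps$ along a subsequence, where the $\mu_n'$ are finitely supported. By \eqref{hellinger}, $D_n(\mu,\mu_n')\le C$. For any quadratic form $V$ in the observations, the Cauchy--Schwarz inequality for the Hilbert--Schmidt product gives
\[
\abs{\E_{\mu_n'}V-\E_\mu V}\le D_n(\mu,\mu_n')\bigl(\tfrac12\mathsf{var}_\mu V\bigr)^{1/2}.
\]
With $V=M_1^2$ we get $\|\mu_n'\|\le C$. With $V=V_{n,j}$ and Proposition~\ref{prop-conc} we get $|v_{\mu_n'}(j/n)-v_\mu(j/n)|\le C(j/n)^{2h+1/2}$. So Theorem~\ref{thm-visible} applies to both measures, with $g=h$ and the numbers $v_\mu(j/n)$ in place of $V_{n,j}$. Writing $\omega=L-\sqrt L$, we obtain
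\begin{equation}\label{match}
\Bigl|\int_{H\le h+1/4}f(y_h)\,d(\mu_n'-\mu)\Bigr|\le CL^5[f],\qquad f\in\cB_\omega .
\end{equation}

Fix $r>\pi$ and a small $\eta>0$. The first Dirichlet eigenvalue of $(-1/2,1/2)$ is $\pi^2$. By Plancherel's theorem there is therefore a function $p$, the Fourier transform of a real even element of $C_c^\infty(-1/2,1/2)$, such that
\[
I:=\int_\R(r^2-u^2)p(u)^2\,du>0 .
\]
For $a\in[\eta,1/2-\eta]$ put $a_\pm=a\pm r/\omega$ and
\[
f(y)=\omega^2(a_+^2-y^2)(y^2-a_-^2)\bigl(p(\omega(y-a))+p(\omega(y+a))\bigr)^2 .
\]
Then $f\in\cB_\omega$. For $y\ge0$ with $\abs{y-a}\ge\eta/2$ we have $(1+y)^2f(y)=\negl$, and in particular $[f]=\negl$. Let $\varrho$ be the density of $\mu$ in the variable $y\in(0,1/2)$. The substitution $y=a+u/\omega$ shows that
\[
\omega\int_{H\le h+1/4}f(y_h)\,d\mu\to4a^2\varrho(a)I,
\]
uniformly in $a$. By \eqref{match}, the corresponding integral against $\mu_n'$ is positive for all such $a$ when $n$ is large.

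The function that is squared in $f$ is even, entire and real on $\R$, so it is also real on the imaginary axis. Hence $f(y)\le0$ whenever $y^2$ is real and lies outside $(a_-^2,a_+^2)$. This includes the values of $y_h$ at $H<h$. Consequently $\mu_n'$ has an atom $H\in(h,h+1/4)$ with $y_h(H)\in(a_-,a_+)$. Choosing disjoint intervals of this kind, we find at least $(1/2-2\eta)\omega/(2r)$ atoms. For $r$ close to $\pi$ and $\eta$ small, this exceeds $\theta L$.
\end{proof}

\begin{remark}\label{rem-equi}
Let $\mu$ be as in the second assertion. Suppose that $\mu_n'$ has $(1+o(1))L/(4\pi)$ atoms and that $d_n(\mu,\mu_n')$ stays away from one. The last counting argument applies to every subinterval of $(0,1/2)$. So the atoms of $\mu_n'$ are asymptotically equidistributed in the variable $y$, whatever the density of $\mu$ is.
\end{remark}

\subsection{Random scale coefficients}

The bounds for $\hat h_n$ and $\hat F_n$ were proved deterministically on the event $\Omega_n(\mu)$. They therefore extend to non-Gaussian models in which this event is likely. Consider a version of the mixed semimartingales of \cite{cdl,cdm} with any number of components:
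\[
M_t=\sum_la_lc_{H_l}\int_{-\infty}^t\Bigl((t-s)_+^{H_l-1/2}-(-s)_+^{H_l-1/2}\Bigr)\sigma_s^l\,dW_s^l .
\]
Here the $W^l$ are independent Wiener processes in a common filtration, the $\sigma^l$ are predictable, and $c_H$ is the constant that gives a standard fBm when $\sigma^l=1$. The spectrum is the random measure
\[
\mu=\sum_la_l^2\Bigl(\int_0^1(\sigma_s^l)^2ds\Bigr)\delta_{H_l}.
\]

\begin{proposition}
Assume that $H_l\in[h,H^*]$ with $H^*<1$, and that $\mu\in\cM_h$ almost surely. Assume also that $\sum_la_l^2\le B$, $\abs{\sigma^l}\le B$, and $\|\sigma_t^l-\sigma_s^l\|_p\le B\sqrt{p\abs{t-s}}$ for $s,t\in[0,1]$ and $p\ge2$. Then $\pr(\Omega_n(\mu))\ge1-Cn^{-2}$, where $C$ depends only on $B,H^*,h_1,h_2$. Consequently, the upper bounds of Theorem~\ref{thm-hurst} and the almost sure bound of Theorem~\ref{thm-cdf} hold in this model.
\end{proposition}

\begin{proof}
Put $t=j/n$ and $k_H(u)=c_H\bigl(u_+^{H-1/2}-(u-1)_+^{H-1/2}\bigr)$. Then $\int k_H^2=1$, and $k_H(u)^2\le Cu^{2H-3}$ for $u\ge2$. By It\^o's formula,
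\[
V_{n,j}=Z+\sum_la_l^2t^{2H_l}\int_0^\infty k_{H_l}(u)^2\,\frac1{n-j+1}\sum_{i=0}^{n-j}\bigl(\sigma^l_{(i+j)/n-tu}\bigr)^2\,du .
\]
Here $Z$ is an iterated integral of a deterministic kernel against the martingales $\int\sigma^l\,dW^l$. Apply twice the Burkholder--Davis--Gundy inequality, with constant $C\sqrt p$, together with Minkowski's inequality. This bounds $\|Z\|_p$ by $CpB^2$ times the value of $\|Z\|_2$ for $\sigma^l=1$. That value is at most $Ct^{2h+1/2}$, by the variance computation in Proposition~\ref{prop-conc}.

The average over $i$ is a Riemann sum over $[t-tu,1-tu]$. It differs from $\int_0^1(\sigma_s^l)^2ds$ by at most $C\sqrt p\,\min\{1,\sqrt{t(1+u)}\}$ in $L^p$. For $H\in[h,H^*]$, splitting the integral at $u=2$ and $u=1/t$ gives
\[
t^{2H}\int_0^\infty k_H(u)^2\min\{1,\sqrt{t(1+u)}\}\,du\le Ct^{2h+1/2}\Bigl(1+\int_2^\infty u^{2h-5/2}du\Bigr)+Ct^2\le Ct^{2h+1/2}.
\]
Hence $\|V_{n,j}-v_\mu(t)\|_p\le Cp\,t^{2h+1/2}$. Apply Markov's inequality with $p=L$ and sum over $j$.
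\end{proof}

\section{Numerical values}\label{sec-num}

\subsection{Resolution across the spectrum}

Table~\ref{tab} is computed from the formulas above. Its second row is the factor $\ell$ in the minimax error of Theorem~\ref{thm-cdf}. Its third row is the limiting proportion of the components of a minimal model that lie in $[h,h+\delta]$, as in Remark~\ref{rem-equi}.

\begin{table}[htbp]
\centering
\caption{Resolution at distance $\delta$ from the roughest component}\label{tab}
\medskip
\begin{tabular}{cccccccc}
\hline
$\delta$ & $0.025$ & $0.05$ & $0.1$ & $0.125$ & $0.15$ & $0.2$ & $0.225$\\\hline
$\ell(\delta)$ & $0.242$ & $0.375$ & $0.667$ & $0.866$ & $1.146$ & $2.449$ & $4.975$\\\hline
$2y_h(h+\delta)$ & $0.436$ & $0.600$ & $0.800$ & $0.866$ & $0.917$ & $0.980$ & $0.995$\\\hline
\end{tabular}
\end{table}

The resolution deteriorates well before the identifiability threshold. The upper half of $(h,h+1/4)$ accounts for only about $13\%$ of the components.

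For $n=2^{20}$, the sample size simulated in \cite{dms}, we have $(\log n)/(4\pi)\approx1.10$. To first order, each further component multiplies the required sample size by $e^{4\pi}\approx2.9\cdot10^5$. These are leading terms of expansions in $\log n$, and we do not claim that they are accurate at practical sample sizes.

\subsection{Summary}

Observations on a fixed interval reveal the Hurst spectrum on $[h,h+1/4)$ up to frequency $\log n$ in the variable $y$. The minimax error is of order $(\log n)^{-2}$ for $h$ and of order $(\log n)^{-1}$ for the distribution function. Quadratic variations taken at all lags attain the exact constants in both problems. About $(\log n)/(4\pi)$ fBms reproduce any spectrum in $\cM$, and spectra with a positive continuous density need that many.

We have not treated $h\ge3/4$. For $h>3/4$ the threshold $h+1/4$ lies outside the range of Hurst parameters, and our lower-bound constructions do not apply.

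\end{document}
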